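\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\done}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Additive Feedback for Triangular Systems of Arbitrary Growth, and a Doubly Exponential Obstruction to Constant Control Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback is additive if it is a sum of functions of one state variable each. This paper studies such feedback for single-input triangular systems of any order, under a sign and coercivity condition on the way each state drives the preceding one. It is shown that a smooth additive feedback achieves global asymptotic stability, however fast the nonlinearities grow. The feedback is optimal for a running cost $Q(x)+r(x)u^2$, where $Q$ is positive definite and the positive weight $r$ is constant on any prescribed bounded set. The weight can be made constant everywhere for second order systems. The same holds in every order $n$ if the first $n-1$ equations obey polynomial bounds and the last one grows at most like $\exp\exp(|x|^\kappa)$, for a small $\kappa>0$. A restriction of this doubly exponential kind cannot be avoided. For an explicit third order strict-feedback system with growth $\exp\exp(|x|^4)$, no locally Lipschitz, globally stabilizing additive feedback solves the Hamilton-Jacobi-Bellman equation with a constant weight, a non-negative state cost and a ${\mathcal C}^1$ value function.
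\end{abstract}

\section{Introduction}
A linear state feedback is a sum of terms, each of which reads one state variable. Its nonlinear counterpart is the additive law
\begin{equation}\label{additive}
u=-\sigma(x),\qquad \sigma(x)=k_1(x_1)+\dots+k_n(x_n),
\end{equation}
which is specified by $n$ curves instead of a function of $n$ variables. Rodrigues, Henrion and Abedinpour Fallah \cite{source} observed that this structure largely determines the value function of a problem with running cost $Q(x)+ru^2$. Leaving $Q\ge0$ free, they solved the Hamilton-Jacobi-Bellman (HJB) equation for several families of order two and three whose nonlinearities satisfy particular algebraic relations. A designer who wishes to use the idea on a general triangular plant faces three questions:
\begin{enumerate}
\item Can an additive law stabilize the plant globally, or does fast growth force the controller to combine the state variables nonlinearly?
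\item Can the law be optimal for a non-negative cost that is quadratic in the input?
\item Can the weight on the input be constant, as it is in \cite{source}?
\end{enumerate}

The inverse problem goes back to Kalman \cite{kalman}, whose return difference condition was extended to nonlinear systems in \cite{moylan}. References \cite{freeman,sepulchre} turn control Lyapunov functions into value functions by letting the weight depend on the state; see \cite{bhan} for recent work. For strict-feedback systems, backstepping gives inverse optimal controllers \cite{krsticli}, whose local behavior can also be prescribed \cite{ezal,benachour}. These designs need no growth condition, but their controllers are nested functions of all the state variables. The additive designs known to us restrict the plant instead. Reference \cite{tsinias} uses linear feedback under linear growth. Sums of signed powers stabilize integrator chains in \cite{bhat}, and they appear inside an outer nonlinearity in \cite{ding}. Both constructions rest on homogeneity, which is not available when the growth is arbitrary.

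This paper answers the first two questions affirmatively for all triangular systems that satisfy assumption (A) below. There is no restriction on order or growth, and the equations need not be affine in the next state variable (Theorem~\ref{general}). The third question has an affirmative answer in order two (Theorem~\ref{second}). It also has one in every order if the unactuated equations obey polynomial bounds and the actuated one obeys a doubly exponential bound with a small exponent (Theorem~\ref{double}). In general, however, the answer is negative. It fails in order three, with a larger exponent, within the setting of ${\mathcal C}^1$ value functions used in \cite{source} and for all locally Lipschitz $k_i$ (Theorem~\ref{obstruction}).

The positive results rest on a Lyapunov function that is the same for all plants of a given order, up to a rescaling of each coordinate. It is locally independent of the later coordinates in suitable regions, a feature it shares with the flattened functions of \cite{freeman}. The integral term added to it is of the type used in \cite{praly,qianlin}. The negative result starts from the return difference inequality of \cite{moylan} and replays closed loop trajectories in the opposite direction.

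Section~\ref{positive} contains the construction and its three cases, Section~\ref{negative} the obstruction, and Section~\ref{conclusions} the conclusions. Throughout, $|\cdot|$ is the maximum norm, $V_{x_i}$ is a partial derivative, and smooth means ${\mathcal C}^\infty$.

\section{Problem Definition and Solution: Triangular Systems of Any Order}\label{positive}
Let $n\ge2$, $d=n-1$ and $y=(x_1,\dots,x_d)$. The problem is
\begin{equation}\label{problem}
\begin{array}{rcl}
V(x_0)&=&\inf\int_0^\infty\{Q(x)+r(y)u^2\}\,dt\\[2pt]
&\text{s.t.}&\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad 1\le i\le d,\\
&&\dot x_n=f_n(x)+u,\quad x(0)=x_0.
\end{array}
\end{equation}
The infimum is over locally square integrable inputs whose trajectories exist for all $t\ge0$. The weight $r$ is positive and continuous, and $f=(f_1,\dots,f_n)$ is ${\mathcal C}^1$ with $f(0)=0$. For $i\le d$ write $f_i(\xi,v)$, where $\xi=(x_1,\dots,x_i)$ and $v=x_{i+1}$. The standing assumption is the following.
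\begin{itemize}
\item[(A)] For each $i\le d$ one has $\partial_vf_i(0,0)>0$ and $vf_i(0,v)>0$ for $v\ne0$. Moreover, $\sgn(v)f_i(\xi,v)\to+\infty$ as $|v|\to\infty$, uniformly for $\xi$ in bounded sets.
\end{itemize}
It holds for every strict-feedback system $f_i=\phi_i(\xi)+g_i(\xi)v$ with $g_i>0$. A second assumption will be needed only for Theorem~\ref{double}.
\begin{itemize}
\item[(P)] There are $C,p\ge1$ such that, for each $i\le d$,
\[
|f_i(\xi,v)|\le C(1+|\xi|+|v|)^p,\qquad \sgn(v)f_i(\xi,v)\ge|v|^{1/p}-C(1+|\xi|)^p.
\]
\end{itemize}

An \emph{additive solution with weight $r$} is a triple $(\sigma,V,Q)$ with these properties. The law (\ref{additive}) has locally Lipschitz terms with $k_i(0)=0$ and makes the origin globally asymptotically stable. The function $V$ is ${\mathcal C}^1$ with $V(0)=0$, and $Q\ge0$. Finally, the HJB equation
\begin{equation}\label{hjb}
\min_u\{Q+ru^2+\nabla V\cdot f+V_{x_n}u\}=0
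\end{equation}
holds on $\R^n$ with minimizer $u=-\sigma(x)$. The solution is \emph{regular} if the $k_i$ are smooth and odd with $k_i'>0$, and $V$ and $Q$ are positive definite and radially unbounded. We write $s(y)=k_1(x_1)+\dots+k_d(x_d)$.

The first lemma collects standard facts. Its last assertion is the observation behind the method of \cite{source}.

\begin{lemma}\label{verification}
A ${\mathcal C}^1$ function $V$ satisfies (\ref{hjb}) with minimizer $-\sigma$ if and only if
\begin{equation}\label{conditions}
V_{x_n}=2r\sigma,\qquad Q=r\sigma^2-\nabla V\cdot f.
\end{equation}
In that case, for every input,
\begin{equation}\label{identity}
\dot V=r(u+\sigma)^2-Q-ru^2.
\end{equation}
If $V$ and $Q$ are also positive definite and radially unbounded, then $u=-\sigma$ is globally asymptotically stabilizing and optimal for (\ref{problem}), with value $V$. If $r=1$, then (\ref{conditions}) implies
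\begin{equation}\label{form}
V(x)=2x_ns(y)+2\int_0^{x_n}k_n(z)\,dz+h(y),
\end{equation}
with $s$ and $h$ of class ${\mathcal C}^1$.
\end{lemma}
{\bf Proof.} Completing the square gives (\ref{conditions}) and (\ref{identity}). For $u=-\sigma$, (\ref{identity}) shows that $V$ is a strict Lyapunov function and that the cost is $V(x_0)$. Any input of finite cost has $x(t_j)\to0$ along some sequence $t_j\to\infty$. Its cost is therefore $V(x_0)+\int_0^\infty r(u+\sigma)^2dt$. Integration in $x_n$ gives (\ref{form}), and setting $x_n=0$ and $x_n=1$ gives the regularity of $h$ and $s$. \done

The next lemma does not involve the plant. Put
\[
\psi(z)=\tfrac2\pi\arctan z,\qquad \beta=1+\log(4n),\qquad \delta=4^{-d}/6,\qquad c_0=e^{-\beta d-\delta}.
\]
For $w\in\R^d$ and $1\le i\le m\le d$, define
\begin{equation}\label{lambda}
\lambda_{im}(w)=\log\sinh w_i-\beta i+\sum_{l=i+1}^m4^{-l}\,\psi\Big(2+12n\frac{w_l}{w_i}\Big)
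\end{equation}
if $w_i>0$, and $\lambda_{im}(w)=-\infty$ otherwise. Let $\mathcal F$ consist of the functions $\lambda_{im}(w)$ and their reflections $\lambda_{im}(-w)$. We smooth the maximum of this family. Fix a smooth $\chi$ that vanishes on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$ and $\chi(1)=1$, and set $\chi(-\infty)=0$. For $w\ne0$ define $\Lambda$ and $E$ by
\begin{equation}\label{E}
\sum_{\lambda\in\mathcal F}\chi\Big(\frac{\lambda(w)-\Lambda(w)}{\delta}\Big)=1,\qquad E(w)=e^{2\Lambda(w)},
\end{equation}
and put $E(0)=0$. Call $\lambda\in\mathcal F$ \emph{active} at $w$ if $\lambda(w)>\Lambda(w)$.

\begin{lemma}\label{universal}
Write $\rho=|w|$. The function $E$ is well defined, even and ${\mathcal C}^1$ on $\R^d$, and
\begin{equation}\label{Ebounds}
c_0^2\sinh^2\rho\le E\le\sinh^2\rho.
\end{equation}
At $w\neq0$, $\nabla\Lambda$ is a convex combination of the gradients of the active functions. There are $C_0\ge1$ and $\eta\in(0,1/2]$, depending only on $n$, such that the following hold wherever $\lambda_{im}$ is active.
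\begin{itemize}
\item[(a)] $|\partial_l\lambda_{im}|\le C_0(1+1/\rho)$ for all $l$, and $\partial_m\lambda_{im}\ge1/(C_0\rho)$.
\item[(b)] If $m<d$, then $w_{m+1}\le-\eta\rho$.
\item[(c)] If $m=d$, every negative coordinate $w_l$ satisfies $\sinh|w_l|\le\sinh(w_i)/(4n)$.
\end{itemize}
\end{lemma}
{\bf Proof.} Let $\bar\lambda=\max_{\mathcal F}\lambda$, which is finite for $w\ne0$. The sum in (\ref{E}) vanishes at $\Lambda=\bar\lambda$ and is at least $1$ at $\Lambda=\bar\lambda-\delta$. Its derivative in $\Lambda$ is negative wherever the sum is positive. Hence there is a unique root, and $\bar\lambda-\delta\le\Lambda<\bar\lambda$. A term with $\lambda(w)=-\infty$ vanishes near $(w,\Lambda(w))$. The implicit function theorem therefore shows that $\Lambda$ is smooth and gives the assertion about $\nabla\Lambda$.

The sum in (\ref{lambda}) has modulus at most $1/12$. Thus $\lambda_{im}\le\log\sinh w_i$, while the functions with $m=i$ give $\bar\lambda\ge\log\sinh\rho-\beta d$. This proves (\ref{Ebounds}). If $\lambda_{im}$ is active, then $\sinh w_i\ge c_0\sinh\rho\ge\sinh(c_0\rho)$, so $c_0\rho\le w_i\le\rho$. All ratios $w_l/w_i$ are then bounded. Differentiating (\ref{lambda}) and using $1/z\le\coth z\le1+1/z$ gives (a). It follows that $\nabla E=O(\rho)$ near the origin, so $E$ is ${\mathcal C}^1$.

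No member of $\mathcal F$ exceeds an active one by more than $\delta$. Write $\psi_l=\psi(2+12nw_l/w_i)$. If $m<d$, comparison with $\lambda_{i,m+1}$ gives $\psi_{m+1}\le1/6<\psi(1)$. Hence $w_{m+1}\le-w_i/(12n)$, which proves (b) with $\eta=c_0/(12n)$.

Now let $m=d$ and $w_l<0$. If $l<i$, comparison with $\lambda_{ll}(-w)$ gives
\[
\log\sinh|w_l|\le\log\sinh w_i-\beta+\tfrac1{12}+\delta\le\log\sinh w_i-\log(4n).
\]
If $l>i$, comparison with $\lambda_{i,l-1}$ gives $4^{-l}\psi_l\ge-\delta-4^{-l}/3$. Thus $\psi_l\ge-1/2=\psi(-1)$, that is, $|w_l|\le w_i/(4n)$. Convexity of $\sinh$ on $[0,\infty)$ completes the proof of (c). \done

The plant enters through a separate rescaling $x_i=b_i(w_i)$ of each of its $n$ coordinates. The functions $\lambda_{im}$, $E$ and $\rho$ are always evaluated at $(w_1,\dots,w_d)$, so their time derivatives do not involve $u$.

\begin{lemma}\label{scaling}
Under (A) there are smooth odd bijections $b_1,\dots,b_n$ of $\R$ with $b_i'>0$, depending only on $f_1,\dots,f_d$, such that for $1\le i\le m\le d$
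\begin{equation}\label{descent}
\lambda_{im}\text{ active and }w_{m+1}\le-\eta\rho\quad\Longrightarrow\quad\dot\lambda_{im}\le-1.
\end{equation}
The same holds for the reflected functions when $w_{m+1}\ge\eta\rho$. Under (A) and (P), the $b_i$ can be chosen as polynomials whose degrees are bounded in terms of $n$ and $p$.
\end{lemma}
{\bf Proof.} Call \emph{gain} a function $\rho M(\rho)$ on $[0,\infty)$ with $M\ge1$ nondecreasing. Compositions of gains are gains. We claim that for each $m\le d$ and each gain $\mu$ there is a gain $\nu$ such that, for $\rho>0$,
\begin{equation}\label{dominate}
|\xi|\le\mu(\rho),\quad |v|\ge\nu(\rho)\quad\Longrightarrow\quad\sgn(v)f_m(\xi,v)\ge\mu(\rho).
\end{equation}
By composition it suffices to take $\mu(\rho)=\rho$. Fix an integer $j\ge1$ and let $\rho\le j$. By (A), the conclusion holds when $|v|$ exceeds some $v_j$. For $|v|\le v_j$, assumption (A) and the Lipschitz property give $\sgn(v)f_m\ge c_j|v|-L_j|\xi|$ with $c_j>0$. Hence $|v|\ge(1+L_j)\rho/c_j$ suffices for $\rho\le j$. Taking running maxima over $j$ proves the claim. Under (P), $|v|\ge(\rho+C(1+\rho)^p)^p$ also suffices, so $\nu$ can be taken polynomially bounded whenever $\mu$ is.

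Take $b_1(z)=z$, and suppose $b_1,\dots,b_m$ have been chosen. There is a nondecreasing $M\ge1$, determined by these functions and by $f_1,\dots,f_{m-1}$, such that $|w_1|,\dots,|w_m|\le\rho$ implies
\[
|x_l|\le\rho M(\rho)\ \ (l\le m),\qquad|\dot w_l|\le\rho M(\rho)\ \ (l<m),\qquad b_m'(w_m)\le M(\rho).
\]
Apply (\ref{dominate}) with $\mu(\rho)=nC_0^2\rho(1+\rho)M(\rho)^2$. Choose $b_{m+1}$ smooth and odd, with derivative at least $1$, so that $b_{m+1}(\eta\rho)\ge\nu(\rho)$ for all $\rho\ge0$. Under the hypothesis of (\ref{descent}) one then has $f_m\le-\mu(\rho)$. Since $\dot w_m=f_m/b_m'(w_m)$, Lemma~\ref{universal}(a) gives
\[
\dot\lambda_{im}\le(m-1)C_0(1+\rho)M(\rho)-\frac{\mu(\rho)}{C_0\rho M(\rho)}\le-1.
\]
All the bounds used are symmetric under a change of sign, so they cover the reflected functions. Under (P), each $M$ is polynomially bounded and one can take $b_{m+1}(z)=C'(z+z^{2q+1})$, with $q$ depending only on $n$ and $p$. \done

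The feedback is now defined by
\begin{equation}\label{feedback}
k_i=\gamma\circ b_i^{-1},\qquad\gamma(z)=G(z)\sinh z,\qquad\text{so that}\quad\sigma=\sum_{i=1}^n\gamma(w_i).
\end{equation}
Here $G\ge1$ is smooth, even and nondecreasing on $[0,\infty)$. The essential point is that the $b_i$ were fixed without reference to $G$. The function $G$ can therefore be made to grow as fast as the plant requires.

Let $N=\max(\rho,|w_n|)$. Choose a nondecreasing function $B\ge1$ such that, at every $x$ and with $B=B(N)$,
\begin{equation}\label{B}
\begin{gathered}
|f_n|\le BN,\qquad|\dot w_i|\le BN\ \ (i\le d),\qquad|\dot E|\le BN^2,\\
2b_n(nN)\le BN,\qquad\cosh N\le B.
\end{gathered}
\end{equation}
This is possible because $f(0)=0$ and $\nabla E=O(\rho)$ near the origin. The choice does not involve $G$. Finally, put
\[
\alpha(y)=-k_n^{-1}(s(y)),\qquad D(x)=\int_{\alpha(y)}^{x_n}\big(s(y)+k_n(z)\big)\,dz.
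\]

\begin{lemma}\label{value}
There is $C_1\geq 1$, depending only on $n$, with the following property. Suppose that on $[0,\infty)$
\begin{equation}\label{G}
G\ge C_1B^{32},\qquad G'\le G^{9/8}.
\end{equation}
Let $r(y)$ be smooth and positive, and let $\theta$ be continuous, positive and nondecreasing on $[0,\infty)$. Suppose that $H=\theta(E)/r$ and $r$ satisfy
\begin{equation}\label{H}
n^{-2}G(\rho)^{5/4}\le H\le G(\rho)^{3/2},\qquad\Big|\frac{\partial\log r}{\partial w_i}\Big|\le2G(\rho)^{1/8}\quad(i\le d).
\end{equation}
Then (\ref{feedback}) and
\begin{equation}\label{V}
V=2rD+\int_0^E\theta(z)\,dz,\qquad Q=r\sigma^2-\nabla V\cdot f
\end{equation}
form a regular additive solution with weight $r$.
\end{lemma}
{\bf Proof.} One has $D_{x_n}=\sigma$, $\nabla_yD=(x_n-\alpha)\nabla s$ and $0\le D\le|x_n-\alpha||\sigma|$. Also, $D$ vanishes only at $x_n=\alpha(y)$, and it tends to infinity with $|x_n|$, uniformly for bounded $y$. By (\ref{Ebounds}), $V$ is positive definite and radially unbounded. It is ${\mathcal C}^1$ and satisfies (\ref{conditions}). By Lemma~\ref{verification}, it remains to bound $Q$ from below at $x\ne0$. Differentiation gives
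\begin{equation}\label{Q}
\frac Qr=S-\Big[2\sigma f_n+2(x_n-\alpha)\dot s+2D\frac{\dot r}r\Big],\qquad S=\sigma^2-H\dot E.
\end{equation}
In the rest of the proof, $G$ and $B$ without an argument are evaluated at $N$. We use repeatedly that
\begin{equation}\label{star}
\frac{\gamma(z')}{\gamma(z)}\le\frac{\sinh z'}{\sinh z}\le\frac{z'}z\qquad(0<z'\le z).
\end{equation}
In particular $|s|\le\gamma(nN)$, so $|x_n-\alpha|\le BN$. From (\ref{B})--(\ref{H}) one obtains
\[
|\sigma|\le nGBN,\qquad|\dot s|\le2nG^{9/8}B^2N,\qquad|\dot r/r|\le2nG^{1/8}B^2.
\]
The bracket in (\ref{Q}) therefore has modulus at most $10n^2B^4G^{9/8}N^2$. We will show that
\begin{equation}\label{S}
S\ge c_1\max\{G^{5/4},H\}\,N^2,
\end{equation}
with $c_1>0$ depending only on $n$. For $C_1$ large, the bracket is then at most $S/2$. This gives $Q\ge\frac12c_1\theta(0)N^2$, which proves the lemma.

Suppose first that $|\sigma|\ge\gamma(N)/(8n)$. For $C_1$ large,
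\[
S\ge\Big(\frac{G^2}{64n^2}-BG^{3/2}\Big)N^2\ge\frac{G^2N^2}{128n^2},
\]
and (\ref{S}) follows.

Suppose next that $|\sigma|<\gamma(N)/(8n)$. Since $|\gamma(w_n)|\le|\sigma|+d\gamma(\rho)$, we have
\begin{equation}\label{near}
\gamma(N)\le2n\gamma(\rho),\qquad\rho>0,\qquad|\sigma|\le\gamma(\rho)/4.
\end{equation}
We claim that $w_{m+1}\le-\eta\rho$ whenever $\lambda_{im}$ is active. For $m<d$ this is Lemma~\ref{universal}(b). Let $m=d$. By Lemma~\ref{universal}(c) and (\ref{star}), $\rho$ is attained by a positive coordinate, and each negative term of $s$ has modulus at most $\gamma(\rho)/(4n)$. Hence $s\ge3\gamma(\rho)/4$, and
\[
\gamma(w_n)=\sigma-s\le-\gamma(\rho)/2\le-\gamma(\rho/2).
\]
This proves the claim, and the reflected functions are handled in the same way. Lemma~\ref{scaling} now gives $\dot\Lambda\le-1$, so $S\ge2HE$. The first inequality in (\ref{near}) gives both $G(\rho)\ge G/(2n)$ and $\sinh\rho\ge N/(2n)$. Together with (\ref{Ebounds}) and (\ref{H}), this yields (\ref{S}). \done

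We now choose $G$, $r$ and $\theta$ in three cases: i) any order and any growth, ii) second order and any growth, with a constant weight, and iii) any order and limited growth, with a constant weight.

\subsection{Case I: Arbitrary order and arbitrary growth}
\begin{theorem}\label{general}
Assume (A) and let $\Omega\subset\R^n$ be bounded. Problem (\ref{problem}) has a regular additive solution with a smooth weight $0<r(y)\le1$ that equals $1$ on $\Omega$. In particular, a smooth additive feedback stabilizes the plant globally and asymptotically, and it is optimal for the running cost $Q(x)+r(y)u^2$.
\end{theorem}
{\bf Proof.} Take $\rho_0>0$ with $\rho\le\rho_0$ on $\Omega$. Choose a smooth function $a$ that vanishes on $[0,\rho_0]$ and satisfies
\[
0<a(z)\le\tfrac18e^{-z}\big(C_1B(z)^{32}\big)^{-1/8}\qquad(z>\rho_0).
\]
Put $G(z)=\big(\int_{|z|}^\infty a\big)^{-8}$. This function is smooth and even, nondecreasing on $[0,\infty)$ and constant on $[0,\rho_0]$. It satisfies (\ref{G}), because $B$ is nondecreasing and $G'=8aG^{9/8}$. Set
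\[
\bar G=\frac1d\sum_{i=1}^dG(w_i),\qquad r=\big(G(0)/\bar G\big)^{3/2},\qquad\theta=G(0)^{3/2}.
\]
Then $H=\bar G^{3/2}$ with $G(\rho)/d\le\bar G\le G(\rho)$, and $|\partial\log r/\partial w_i|\le\frac32G(w_i)^{1/8}$. Thus (\ref{H}) holds and Lemma~\ref{value} applies. \done

\begin{remark}
The design uses the plant only through inequalities, and no nonlinearity is cancelled. It also has the usual sector margin \cite{sepulchre}. If the actuator delivers $u=-\varphi(\sigma)$ with $\sigma\varphi(\sigma)\ge\sigma^2/2$, then (\ref{identity}) still gives $\dot V\le-Q$.
\end{remark}

\begin{example}
Let $f_i=x_{i+1}+x_{i+1}^3+x_1^2\exp(x_1^2+\dots+x_i^2)\cos x_{i+1}$ for $i\le d$, and let $f_n$ be any ${\mathcal C}^1$ function with $f_n(0)=0$. These $f_i$ are neither affine nor monotone in $x_{i+1}$, and they have no polynomial bound. Assumption (A) holds, so Theorem~\ref{general} applies for every $n$.
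\end{example}

\subsection{Case II: Constant weight for second order systems}
Multiplying $V$, $Q$ and $r$ by the same positive number leaves the feedback unchanged. A constant weight may therefore be normalized to $1$.

\begin{theorem}\label{second}
If $n=2$ and (A) holds, problem (\ref{problem}) has a regular additive solution with $r=1$.
\end{theorem}
{\bf Proof.} For $d=1$, exactly one member of $\mathcal F$ is finite at each $w\neq0$, so $E=c_0^2\sinh^2\rho$. Take $G$ as in Theorem~\ref{general}, $r=1$ and $\theta(z)=G(\arsinh(\sqrt z/c_0))^{3/2}$. Then $H=G(\rho)^{3/2}$ and Lemma~\ref{value} applies. \done

\subsection{Case III: Constant weight under a doubly exponential bound}
\begin{theorem}\label{double}
Assume (A) and (P). There is $\kappa>0$, depending only on $n$ and $p$, such that problem (\ref{problem}) has a regular additive solution with $r=1$ whenever
\begin{equation}\label{growth}
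|f_n(x)|\le C\exp\exp(|x|^\kappa)\quad\text{for all $x$ and some constant $C$.}
\end{equation}
\end{theorem}
{\bf Proof.} By Lemma~\ref{scaling}, $|x|\le C'(1+N)^q$ with $q$ depending only on $n$ and $p$. Take $\kappa=1/(2q)$. Apart from $f_n$, the quantities in (\ref{B}) grow at most exponentially in $N$. We can therefore choose $B(N)=C''\exp\exp(C''\sqrt{1+N})$.

Let $L=\log(1/c_0)$, and fix $0<\varepsilon\le1/8$ with $e^{-\varepsilon L}\ge5/6$. Put
\[
G(z)=G_0\exp(\cosh\varepsilon z),\qquad\theta(z)=G(\arsinh\sqrt z)^{3/2},\qquad r=1.
\]
For large $G_0\ge1$, the first inequality in (\ref{G}) holds. The second holds because $G'/G\le\frac18\cosh\varepsilon z\le G^{1/8}$. By (\ref{Ebounds}), the number $\rho'=\arsinh\sqrt E$ lies in $[\rho-L,\rho]$. Hence $\cosh\varepsilon\rho'\ge\frac56\cosh\varepsilon\rho$, and $G(\rho)^{5/6}\le G(\rho')\le G(\rho)$. This gives (\ref{H}), and Lemma~\ref{value} applies. \done

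\begin{example}
A chain of integrators of any length with $f_n=\exp\big((x_1^2+\dots+x_n^2)^j\big)-1$ satisfies (A), (P) and (\ref{growth}) for every integer $j\ge1$. It has an additive optimal feedback with a constant weight.
\end{example}

\section{Problem Definition and Obstruction: A Third Order System}\label{negative}
Theorems~\ref{general} and~\ref{second} might suggest that (\ref{growth}) is only a limitation of the proof. To see that it is not, consider
\begin{equation}\label{plant}
\dot x_1=x_2,\qquad\dot x_2=g(x_2)x_3,\qquad\dot x_3=\Psi(x_1)+\Psi(x_2)+\Psi(x_3)+u,
\end{equation}
where
\[
g(v)=1+(v-1)^4,\qquad\Psi(z)=\exp\exp(z^4)-e.
\]
This real analytic strict-feedback system satisfies (A) and (P). Its drift term $f_3=\sum_i\Psi(x_i)$ is non-negative.

The next three lemmas are necessary conditions. In them, $(\sigma,V,Q)$ is any additive solution for (\ref{plant}) with $r=1$. The $k_i$ need not be odd or monotone, and $V$ and $Q$ need not be definite or radially unbounded. Note that $V\ge0$, because $V$ is nonincreasing along closed loop trajectories and these tend to the origin. Constants $C$, and the meaning of ``large'', may depend on the solution.

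A \emph{$\Gamma$-trajectory} is a trajectory that rests at the origin for $t\le0$ and is driven by $u=-\sigma(x)+\omega(t)$. Here $\omega$ is bounded and piecewise continuous, has compact support in $[0,\infty)$, and satisfies $\int\omega^2dt\le\Gamma$. Integrating (\ref{identity}) gives the return difference inequality \cite{moylan}
\begin{equation}\label{return}
V(x(t))+\int_0^tu^2\le\Gamma.
\end{equation}
For large $\Gamma$, define $R=R(\Gamma)>0$ by $\exp\exp(R^4)=\Gamma^2$. Since $(R\pm R^{-4})^4=R^4+o(1)$,
\begin{equation}\label{f3}
0\le f_3(x)\le\Gamma^3\quad\text{for }|x|\le R+R^{-4}.
\end{equation}

\begin{lemma}\label{radius}
For large $\Gamma$, every $\Gamma$-trajectory exists for all time and satisfies $|x(t)|\le R$.
\end{lemma}
{\bf Proof.} At any time in the interval of existence, $\omega$ can be switched off. The resulting $\Gamma$-trajectory is global and tends to the origin. It suffices to bound such trajectories, since the bound then excludes finite escape.

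Suppose that $A=\max_t|x(t)|>R$, and put $\tau=A^{-10}\Gamma^{-1}$. On any interval of length $\tau$, (\ref{return}) gives $\int|u|\le A^{-5}$. Since $f_3\ge0$, the variable $x_3$ cannot decrease by more than $A^{-5}$ on such an interval. The variables $x_1$ and $x_2$ have speed at most $2A^5$, so they vary by at most $A^{-4}$. Consequently, some coordinate has modulus at least $A-A^{-4}$ throughout an interval of length $\tau$. This interval ends at the time of the maximum if $x_3=-A$ there, and starts at that time otherwise. Integrating the last equation of (\ref{plant}) over it gives $\tau\Psi(A-A^{-4})\le2A+1$. Hence
\[
\Psi(A-A^{-4})\le3A^{11}\Gamma\le3A^{11}\big(\exp\exp(A^4)\big)^{1/2}.
\]
The left side equals $(\exp\exp(A^4))^{1-o(1)}$, which is a contradiction for large $\Gamma$. \done

Nothing so far limits the size of the $k_i$. The next lemma shows that additivity and optimality together do.

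\begin{lemma}\label{damping}
For large $\Gamma$, one has $|k_2(x_2)|\le\Gamma^7$ at every point of a $\Gamma$-trajectory at which $x_2\le0$.
\end{lemma}
{\bf Proof.} Replace $\omega$ by $a\omega$ with $0\le a\le1$, and let $m(a)=\min_tx_2(t)$. These trajectories depend continuously on $a$ over bounded time intervals. By Lemma~\ref{radius} and global asymptotic stability, they tend to the origin uniformly in $a$. Thus $m$ is continuous, and $m(0)=0$. At a negative minimum of $x_2$ one has $x_3=0$. Therefore, for every $v$ with $m(1)\le v\le-1$, there is $\xi$ such that
\[
V(\xi,v,0)\le\Gamma,\qquad|\xi|,|v|\le R.
\]

From (\ref{form}) and $V(y,z\pm1)\ge0$ we obtain
\begin{equation}\label{sV}
2|s(y)|\le V(y,z)+C\qquad\text{for }z\in\{0,1\}.
\end{equation}
Put $F=\Gamma^3$ and $\tau=1/(9F)$. By (\ref{form}) and (\ref{sV}), $V(\xi,v,z)\le F$ for $z=0$ and for $z=1$. From each of these two points, apply $u=-f_3$ for time $\tau$, so that $x_3$ stays constant. The state moves by less than $R^{-4}$, so $|u|\le F$ by (\ref{f3}). As long as $V\le2F$, (\ref{sV}) gives $|s|\le2F$ and $|\sigma|\le2F$, and (\ref{identity}) gives $\dot V\le9F^2$. Hence $V\le2F$ and
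\[
|k_1(x_1)+k_2(x_2)|\le2F
\]
along the whole of both arcs.

On the first arc, $x_2=v$ and $x_1$ covers $[\xi+v\tau,\xi]$. On the second, $x_2$ increases at a rate of at least $1$ and remains negative. Thus $x_2$ covers $[v,v+\tau]$ while $x_1$ stays in $[\xi+v\tau,\xi]$. Subtracting at equal values of $x_1$ eliminates $k_1$:
\[
|k_2(v')-k_2(v)|\le4F\qquad(v\le v'\le v+\tau).
\]
At most $9FR+1$ such steps lead from $v$ into $[-1,0]$, where $k_2$ is bounded. Therefore $|k_2|\le4F(9FR+1)+C\le\Gamma^7$ on $[m(1),0]$. \done

Write $\hat k_i=k_i-\Psi$. The last equation of a $\Gamma$-trajectory then reads
\begin{equation}\label{closed}
\dot x_3=-\hat k_1(x_1)-\hat k_2(x_2)-\hat k_3(x_3)+\omega.
\end{equation}

\begin{lemma}\label{turn}
There is $x_*>0$ with the following property. Let a closed loop trajectory, with $\omega=0$, start with $x_1\ge x_*$ and $x_2\ge1$. Then $x_2$ has a first zero $t_1$. After $t_1$, the variable $x_1$ decreases to $x_*$ in finite time, and during this motion
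\begin{equation}\label{speed}
x_2<0,\qquad x_2^2\ge\min\{1/9,\ x_1(t_1)-x_1\}.
\end{equation}
\end{lemma}
{\bf Proof.} We first bound $\hat k_1$ and $\hat k_3$ from below. The origin is the only closed loop equilibrium, so $\hat k_1(x_1)\ne0$ for $x_1\ne0$. The straight line homotopy from the closed loop field to $(x_2,x_3,-\hat k_1(x_1))$ vanishes only at the origin. An asymptotically stable equilibrium in $\R^n$ has index $(-1)^n$ \cite[Section~52]{krasnoselskii}. The field $(x_2,x_3,-\hat k_1(x_1))$ has index $-1$ only if $x_1\hat k_1(x_1)>0$ for $x_1\neq0$. Thus $k_1>0$ on $(0,\infty)$. At $(x_1,0,0)$, (\ref{conditions}) gives $k_1^2-2k_1\Psi\ge0$. Hence $\hat k_1\ge\Psi$ on $(0,\infty)$.

At $(1,0,z)$, formula (\ref{form}) shows that $V_{x_2}$ is affine in $z$. The inequality $Q\ge0$ therefore implies
\[
\sigma(\sigma-2f_3)\ge-C(1+z^2).
\]
For large positive $z$ this excludes $k_1(1)/2\le\sigma\le3f_3/2$. By continuity, $\sigma$ eventually stays on one side of this interval. If it stayed below, then $k_3(z)<-k_1(1)/2$ for all large $z$, and (\ref{form}) would give $V(0,0,z)\to-\infty$. It therefore stays above, and $\hat k_3(z)\ge\Psi(z)/2-C$ for all $z\ge-1$. We can now choose $x_*$ so that the closed loop satisfies
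\begin{equation}\label{push}
\dot x_3\le-20(x_3+2)^3\qquad\text{if }x_1\ge x_*,\ |x_2|\le1,\ x_3\ge-1.
\end{equation}

The zero $t_1$ exists because $x_1\to0$. At the last time before $t_1$ at which $x_2=1$, one has $x_3\le0$. By (\ref{push}), $x_3$ is at most $-1$ within a further time $1/20$, and it remains so until $t_1$. This happens before $x_2$ reaches zero, because $g\le2$ on $[0,1]$. Thus $x_3(t_1)\le-1$.

After $t_1$, and while $x_1\ge x_*$, consider $J=(1+x_2)(x_3+2)$ in the strip $-1\le x_2\le0$. One has $J(t_1)\le1$, and $J=0$ on the edge $x_2=-1$. At a point of the strip where $J=1$, one has $x_3\ge-1$ and $g\le17$, so
\[
\dot J\le17(x_3+2)^2-20(x_3+2)^2<0.
\]
Hence $J\le1$ in the strip for as long as $x_2$ has not become positive. For $-1/3\le x_2\le0$ this gives $x_3\le-1/2$ and $\dot x_2\le-1/2$. So $x_2$ decreases strictly in that range, and cannot return to it once it has passed $-1/3$. In that range $d(x_2^2)/dx_1=2\dot x_2\le-1$. This proves (\ref{speed}) and the lemma. \done

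\begin{theorem}\label{obstruction}
System (\ref{plant}) has no additive solution with a constant weight. That is, for no constant $r>0$, no $Q\ge0$ and no ${\mathcal C}^1$ solution $V$ of (\ref{hjb}) is the minimizer a locally Lipschitz, globally asymptotically stabilizing additive feedback.
\end{theorem}
{\bf Proof.} Suppose otherwise, and normalize so that $r=1$, $V(0)=0$ and $k_i(0)=0$. Say that $X$ is \emph{$\Gamma$-reachable} if some $\Gamma$-trajectory contains a point with $x_1=X$ and $x_2\ge1$. We prove that, for large $\Gamma$ and $X\ge x_*+1$,
\begin{equation}\label{step}
X\text{ is $\Gamma$-reachable}\quad\Longrightarrow\quad X'=X+\frac1{8R(\Gamma)}\text{ is $\Gamma^{15}$-reachable}.
\end{equation}

Two preliminary facts are needed. First, all points of a given compact set lie on $C$-trajectories, with one constant $C$. Indeed, take $x_1(t)$ on $[0,1]$ to be the polynomial of degree at most five with the required values and first two derivatives at both ends. Put $x_2=\dot x_1$ and $x_3=\ddot x_1/g(\dot x_1)$, and read off $\omega$ from (\ref{closed}).

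Second, define the kinetic energy $P(v)=\int_0^vz/g(z)\,dz$, which is non-negative. Along any trajectory,
\begin{equation}\label{kinetic}
\frac{d}{dt}P(x_2)=x_3\dot x_1.
\end{equation}
Both limits $P(\pm\infty)$ are finite, and
\begin{equation}\label{gap}
\frac14\le P(1)\le\frac12,\qquad P(+\infty)-P(-\infty)=\int_{-\infty}^{\infty}\frac{dz}{1+z^4}>1.
\end{equation}

Now take a $\Gamma$-trajectory through a point with $x_1=X$ and $x_2\ge1$, and switch off $\omega$ there. Lemma~\ref{radius} gives $|x_3|\le R$. By (\ref{kinetic}), the turning point of Lemma~\ref{turn} satisfies $x_1(t_1)\ge X+1/(4R)$. Parametrize the return motion by $\xi=x_1\in[x_*,X']$, and write $x_2=v(\xi)$ and $x_3=z(\xi)$. These are ${\mathcal C}^1$ functions. By (\ref{speed}), $-R\le v\le-1/R$ for large $\Gamma$, so this motion lasts at most $R^2$. Moreover,
\begin{equation}\label{profile}
\frac{d}{d\xi}P(v)=z,\qquad vz'=-\hat k_1(\xi)-\hat k_2(v)-\hat k_3(z).
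\end{equation}
From $\dot x_3=f_3+u$, (\ref{return}) and (\ref{f3}),
\begin{equation}\label{action}
\int_{x_*}^{X'}(z')^2d\xi=\int\frac{\dot x_3^2}{|x_2|}\,dt\le2R(\Gamma^6R^2+\Gamma)\le\Gamma^7.
\end{equation}

We next traverse the same curve $x_3=z(x_1)$ with $x_1$ increasing. Define $\tilde v(\xi)>0$ by
\[
P(\tilde v(\xi))=P(v(\xi))+P(1).
\]
By (\ref{gap}), $\tilde v$ is well defined and ${\mathcal C}^1$, and $1\le\tilde v\le v_*$ for an absolute constant $v_*$. Let $\dot\xi=\tilde v(\xi)$. By (\ref{profile}), the point $(\xi,\tilde v(\xi),z(\xi))$ satisfies the first two equations of (\ref{plant}). It satisfies (\ref{closed}) with
\[
\omega=(\tilde v-v)z'+\hat k_2(\tilde v)-\hat k_2(v).
\]
The functions $k_1$ and $k_3$, for which we have no upper bound, have cancelled. Lemma~\ref{damping} and (\ref{f3}) give $|\hat k_2(v)|\le2\Gamma^7$, and $\hat k_2$ is bounded on $[1,v_*]$. Since $\tilde v\ge1$ and $X'\le R$, (\ref{action}) yields
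\[
\int\omega^2dt\le3\big[(R+v_*)^2\Gamma^7+CR+4R\Gamma^{14}\big]\le\tfrac12\Gamma^{15}.
\]

It remains to join this motion to the origin. By (\ref{profile}) and the mean value theorem, some $\xi_0\in[x_*,x_*+1]$ has $|z(\xi_0)|\le P(-\infty)$. The point $(\xi_0,\tilde v(\xi_0),z(\xi_0))$ lies in a compact set that does not depend on $\Gamma$ or $X$. Steer to it with $\int\omega^2dt\le C$, and then follow the new motion up to $X'$. This proves (\ref{step}).

Finally, $X_0=x_*+1$ is $\Gamma_0$-reachable for a large $\Gamma_0$. Put $\Gamma_{j+1}=\Gamma_j^{15}$ and $R_j=R(\Gamma_j)$, so that $R_j^4=R_0^4+j\log15$. Iterating (\ref{step}) and applying Lemma~\ref{radius} gives
\[
R_j\ge X_0+\sum_{i<j}\frac1{8R_i}\ge\frac j{8R_j}.
\]
Thus $R_0^4+j\log15\ge j^2/64$ for every $j$, which is impossible. \done

\begin{remark}
Neither requirement is an obstacle by itself. Theorem~\ref{general} gives (\ref{plant}) a regular additive solution $(\sigma,V,Q)$ with a variable weight $r$. A standard rescaling of level sets (compare \cite{sepulchre,benachour}) then gives a constant weight. Choose a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi'(V(x))\ge1/r(y)$ for all $x$. By (\ref{conditions}), $\varphi(V)$ is a value function for the weight $1$ and a state cost that is at least $Q$. Its optimal feedback is $-\varphi'(V)r\sigma$, which is no longer of the form (\ref{feedback}).
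\end{remark}

\section{Conclusions}\label{conclusions}
Under assumption (A), global stabilization of a triangular system never requires a controller that combines state variables nonlinearly. A sum of $n$ smooth increasing functions suffices in every order and for every rate of growth, and it is optimal for a positive definite cost with a state-dependent input weight. A constant weight is always available in order two. Under (P), it is available in every order up to the doubly exponential bound (\ref{growth}), and in order three it can be lost at a larger doubly exponential rate.

The results have three limitations. The gains are obtained by domination and are conservative. Assumption (A) excludes bounded couplings, such as the sine in the path following example of \cite{source}. Finally, the obstruction has been proved only in order three, and the critical exponent between $\kappa$ and $4$ has not been determined.

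\end{document}
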